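\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{The Price of Stability with Separable Heterogeneous Connection Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the welfare of the best pairwise stable network in a large connection model with separable costs. Each of $n$ agents receives $b(d)$ from every agent at distance $d$, and agent $i$ pays $n^{\gamma_i}>b(1)$ per link. We assume that the exponents $\gamma_i$ have a limiting distribution on $[0,1)$ and that the smallest of them tends to the bottom $\alpha$ of its support. Apart from boundary cases, the ratio of the best stable welfare to the efficient welfare tends to $[p^2b(D)+(1-p^2)b(D+1)]/b(2)$. Here $D=\lfloor 1/(1-\alpha)\rfloor+1$, and $p$ is the share of agents with exponent below $(D-1)(1-\alpha)$. The best network in which nobody has negative utility gives the same limit. The formula identifies a core and a periphery, and shows exactly when stability is compatible with asymptotic efficiency in this setting.
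\end{abstract}

\section{Introduction}

Two questions are central to strategic models of network formation: which networks maximize total welfare, and how much of that welfare survives when agents choose their own links \citep{jackson2008}.

We study the second question in the \textit{connection model} of \citet{jw1996}, where agents benefit from everyone they can reach and pay only for their own links. When a link costs more than its direct benefit, nobody will keep a partner who has no other link. Jackson and Wolinsky concluded that nonempty pairwise stable networks are then inefficient, but did not find the size of the loss. \citet{heydari2015} introduced \textit{separable} costs, under which each agent pays her own fixed amount per link. They showed that the efficient network is a generalized star around the cheapest agent, and asked when stable and efficient structures coincide. Other forms of heterogeneity appear in \citet{jr2005}, \citet{galeotti2006} and \citet{olaizola2021}. \citet{baumann2008} study stable networks under equal costs and geometric decay, and their price of anarchy, which concerns the worst stable network.\footnote{The price of stability concerns the best one. In bilateral network creation games \citep{corbo2005,friedrich2023}, disconnection is prohibitively costly, so the center of a star keeps its leaves and the difficulty studied here does not arise.} \citet{song2015} show that patient, foresighted agents with enough monitoring can sustain any network that gives everyone a positive payoff. To our knowledge, the welfare of the best pairwise stable network at costs that grow with the population was not known even for identical agents.

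Here, we find this welfare to first order when all costs exceed the direct benefit. We write the costs as powers of the population size. We assume that the exponents have a limiting distribution on $[0,1)$, that the smallest exponent tends to the bottom of its support, and that the distribution is not at a jump of our formula. An agent's cost limits the number of links she can afford, and these limits bound distances from below. We show that pairwise stable networks attain the bound, so stability costs asymptotically no more than voluntary participation. In the best stable networks, almost all pairs lie at one of two consecutive distances, the shorter one inside a core of agents with moderate costs. Most of the work lies in constructing networks with these distances in which both ends value every existing link, while one end refuses every missing link.

\section{Model}

Let $N=\{1,\dots,n\}$ be the set of agents. The benefit function is fixed and satisfies $b(1)>b(2)>\dots>0$ and $b(\infty)=0$. Following \citet{heydari2015}, the utility of agent $i$ in a network $g$ and the total utility are
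\begin{equation}
u_i(g)=\sum_{j\ne i}b(d_{ij}(g))-c_i\deg_i(g),\qquad U(g)=\sum_{i=1}^n u_i(g),
\end{equation}
where $d_{ij}$ denotes distance and $c_1\le\dots\le c_n$. The \textit{worth} of a link to one of its ends is the benefit that this agent loses if the link is removed.

A network is \textit{pairwise stable} if each link $ij$ is worth at least $c_i$ to $i$ and at least $c_j$ to $j$, and any missing link that would strictly raise the utility of one end would strictly lower that of the other. It is \textit{individually rational} if $u_i(g)\ge0$ for all $i$. Let $U^*$, $U^{IR}$ and $U^{PS}$ be the largest total utilities among all, individually rational and pairwise stable networks.

We take one cost vector for each $n$, put $\gamma_i=\log c_i/\log n$, and assume the following.
\begin{enumerate}
\item[(A1)] $c_1>b(1)$.
\item[(A2)] The empirical distribution of $\gamma_1,\dots,\gamma_n$ converges weakly to a probability measure $\mu$ with $\mu([0,1))=1$, and $\gamma_1\to\alpha$, the minimum of the support of $\mu$.
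\end{enumerate}
By (A1) the empty network is pairwise stable, so $U^{PS}$ is well defined. Assumption (A2) holds almost surely if the exponents are independent draws from any distribution on $[0,1)$. Define
\begin{equation}\label{eq:par}
\begin{gathered}
D=\Big\lfloor\frac1{1-\alpha}\Big\rfloor+1,\qquad \tau=(D-1)(1-\alpha),\qquad p=\mu([0,\tau)),\\
\beta=p^2b(D)+(1-p^2)b(D+1).
\end{gathered}
\end{equation}
Since $\tau>\alpha$, we have $p>0$. The last assumption excludes the points where $D$ or $p$ jumps.
\begin{enumerate}
\item[(A3)] $\alpha\notin\{\frac12,\frac23,\frac34,\dots\}$ and $\mu(\{\tau\})=0$.
\end{enumerate}
Thus $\tau<1$ if $\alpha>0$. If $\alpha=0$, then $D=2$ and $\tau=p=1$. We call $i$ a \textit{core} agent if $\gamma_i<\tau$. Put $D_{ij}=D$ if $i$ and $j$ are both core agents, and $D_{ij}=D+1$ otherwise.

\subsection{Stable Structures under Separable Connection Costs}

In Lemma~\ref{lem:upper}, we bound welfare from above. Lemmas~\ref{lem:lift} and~\ref{lem:blue} give a method for building networks with prescribed distances in which every link has a large worth, and Lemma~\ref{lem:net} applies it. Proposition~\ref{prop:main} then determines the limit.

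\begin{lemma}\label{lem:upper}
Every pairwise stable network is individually rational. Under (A1)--(A3), we have $U^*=(b(2)+o(1))n^2$ and $U^{IR}\le(\beta+o(1))n^2$. Moreover, in every individually rational network, all but $o(n^2)$ unlinked pairs satisfy $d_{ij}\ge D_{ij}$.
\end{lemma}

\begin{proof}
A shortest path from $i$ to $j$ uses exactly one link of $i$, so at most one link of $i$ increases $d_{ij}$ when removed. The worths of $i$'s links to $i$ therefore sum to at most her total benefit. This observation is standard \citep[see][]{calvo2009}, and it gives the first claim.

The ordered pair $(i,j)$ contributes $b(1)-c_i<0$ to $U$ if it is linked, and $b(d_{ij})\le b(2)$ otherwise. Hence $U^*\le b(2)n^2$. Stars on the agents with $\gamma_i<1-\eta$, for small $\eta>0$, give the matching lower bound.

If $\alpha=0$, all but $o(n)$ agents are core agents and the claim on distances is immediate. Let $\alpha>0$. Individual rationality gives $\deg_i\le b(1)n/c_i$ for every $i$. Counting paths, as in the Moore bound, at most
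\[
n^{1-\gamma_i+(d-1)(1-\alpha)+o(1)}
\]
agents other than $i$ are within distance $d$ of $i$. For $d=D-1$ this is at most $n^{\tau+o(1)}=o(n)$. For $d=D$ it is $o(n)$ whenever $\gamma_i\ge\tau+\eta$. As $\mu(\{\tau\})=0$, the claim on distances follows on letting $\eta\to0$. Summing $b(D_{ij})$ over all pairs bounds $U^{IR}$.
\end{proof}

Our networks are enlargements of a fixed graph. A \textit{blueprint} is a finite simple graph whose vertices we call \textit{types}. Each type $v$ has an integer \textit{dimension} $s_v$, and each edge $e=vw$ has an integer \textit{key length} $\sigma_e$ with $1\le\sigma_e<\min(s_v,s_w)$. The step from $v$ to $w$ has \textit{fan-out} $s_w-\sigma_e$. For a large number $q$, type $v$ will consist of $q^{s_v}$ nodes, each with $q^{s_w-\sigma_e}$ neighbors of type $w$.

Consider a path or cycle $v_0,\dots,v_\ell$ with $\ell\ge2$. Let $f_i$ be the fan-out from $v_{i-1}$ to $v_i$, let $r_i$ be the fan-out of the reverse step, and put $\nu=s_{v_\ell}-\sum_i f_i$. Since $s_{v_i}-s_{v_{i-1}}=f_i-r_i$,
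\begin{equation}\label{eq:dim}
s_{v_i}=\nu+\sum_{j\le i}f_j+\sum_{j>i}r_j,\qquad
\sigma_{v_{i-1}v_i}=\nu+\sum_{j<i}f_j+\sum_{j>i}r_j .
\end{equation}
We call the path or cycle \textit{feasible} if $\nu\ge0$ and \textit{full} if $\nu=0$. Reversal preserves $\nu$. A \textit{lift} of a walk $Q$ of the blueprint is a walk in the network through nodes of the corresponding types. We write $Q(x)$ for the set of ends of the lifts that start at the node $x$.

The next lemma makes a chosen family of routes reach as many nodes as possible, while other walks miss most of these nodes. Its proof uses the shift rule of \citet{debruijn1946} along each route. The routes are combined by a generic choice of linear maps, a device familiar from network coding \citep{koetter2003}.

\begin{lemma}\label{lem:lift}
Fix a blueprint and a family of feasible paths and cycles, closed under reversal, called routes. Let $\mathcal Q$ be a finite set of walks, none of which contains all edges of a route. There is an integer $m\ge1$ such that, for every large prime $\pi$ and $q=\pi^m$, there is a network with a set $V_v$ of $q^{s_v}$ nodes for each type $v$ and the following properties.
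\begin{enumerate}
\item[(a)] For each edge $e=vw$, the sets $V_v$ and $V_w$ are each split into $q^{\sigma_e}$ equal blocks, and corresponding blocks are completely linked. There are no other links.
\item[(b)] Different lifts of a route from the same node have different ends. In particular, the lifts of a full route from any node reach every node of its last type.
\item[(c)] Let $Q\in\mathcal Q$, and let $S$ be a final segment of a route that ends at the same type as $Q$ and has an edge outside $Q$. Then $|Q(x)\cap S(y)|\le|S(y)|/\pi$ for all starting nodes $x$ and $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding a walk with one edge if necessary, assume $m=|\mathcal Q|\ge1$. Fix $Q\in\mathcal Q$. For each edge $e$ and each end $v$ of $e$, we choose a linear map $A_{e,v}:\mathbb F_\pi^{s_v}\to\mathbb F_\pi^{\sigma_e}$. We link $x\in\mathbb F_\pi^{s_v}$ to $y\in\mathbb F_\pi^{s_w}$ when $e=vw$ and $A_{e,v}x=A_{e,w}y$. For every edge $e$ of $Q$, both matrices are required to have first row $(1,0,\dots,0)$. All other entries are free. The first coordinate is thus constant along every lift of $Q$. We want three rank conditions.
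\begin{enumerate}
\item[(i)] Every $A_{e,v}$ is onto.
\item[(ii)] For each route, the linear equations for a lift $x_0,\dots,x_\ell$ with $x_0=0$ and $x_\ell=0$ have only the zero solution.
\item[(iii)] For each $S$ as in (c), the equations for a lift of $S$ from $0$, together with an equation prescribing the first coordinate of its end, have full row rank.
\end{enumerate}

We first show that each instance of these conditions can be met on its own. This is clear for (i). For (ii) and (iii), take the route in question and an index $j$ such that its $j$th edge is outside $Q$. For (iii), take this edge in $S$. Introduce disjoint sets of labels $I$, $F_1,\dots,F_\ell$, $B_1,\dots,B_\ell$ of sizes $\nu$, $f_1,\dots,f_\ell$, $r_1,\dots,r_\ell$. By (\ref{eq:dim}), we may label the coordinates at position $i$ by
\[
I\cup F_1\cup\dots\cup F_i\cup B_{i+1}\cup\dots\cup B_\ell,
\]
and let the two maps of the $i$th edge be the projections onto the labels shared by positions $i-1$ and $i$. For a cycle, the two labelings of $v_0=v_\ell$ are used for different edges and do not conflict. Give the first coordinate a fixed label from $B_\ell$ at positions $i<j$, and a fixed label from $F_j$ at positions $i\ge j$. Every edge except the $j$th then preserves the first coordinate, so the required first rows can be arranged. Every label occurs at position $0$ or position $\ell$, which gives (ii). The labels in $F_j$ take arbitrary values along $S$, which gives (iii).

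Each instance is therefore implied by the nonvanishing of a minor that is a nonzero polynomial in the free entries. The product of these minors has degree bounded independently of $\pi$. For large $\pi$ it does not vanish everywhere, so all conditions can be met together.

Make such a choice for each $Q\in\mathcal Q$. Put $V_v=(\mathbb F_\pi^{s_v})^{\mathcal Q}$, and link two nodes when they are linked in every component. Then (i) gives (a), and (ii) gives (b), since a full route has $q^{s_{v_\ell}}$ lifts from each node. In (c), the first coordinate of component $Q$ is constant on $Q(x)$. By (iii) it is not constant on the affine subspace $S(y)$, so it takes each value on a fraction $1/\pi$ of $S(y)$.
\end{proof}

We obtain blueprints from a shorter description. A \textit{scheme} has finitely many \textit{classes}, each with a dimension, and finitely many \textit{kinds} of edges. A kind consists of two classes, possibly equal, and a key length. A \textit{pattern} is a sequence of classes joined by kinds that is feasible in the above sense. The scheme specifies
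\begin{itemize}
\item a full \textit{default pattern} for some unordered pairs of classes, which will bound distances;
\item for each kind and each direction, a \textit{witness pattern} that starts with this step, which will give the link its worth. Its \textit{yield} is $f_2+\dots+f_\ell$.
\end{itemize}
For a given $D\ge2$, we require three conditions.
\begin{enumerate}
\item[(S1)] Default patterns have length at least $D$, and witness patterns have length $D$ or $D+1$.
\item[(S2)] If the end classes of a witness pattern have a default pattern, then the witness pattern is full and has the same length.
\item[(S3)] If a witness pattern of length $D+1$ joins classes $K$ and $K'$, then no specified pattern of length $D$ joins one of them to a class that shares a kind with the other.
\end{enumerate}

\begin{lemma}\label{lem:blue}
Fix a scheme and a positive integer $m_K$ for each class $K$. For every large $M$ there is a blueprint with $m_KM$ types of class $K$, all edges of the given kinds, and a family of routes with the following properties.
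\begin{enumerate}
\item[(a)] Each type has an edge of every kind that involves its class.
\item[(b)] Each directed edge starts a route that follows its witness pattern and is a path with nonadjacent ends. We call it the witness route of the edge.
\item[(c)] Every pair of types, possibly equal, that has no witness route and whose classes have a default pattern is joined by a route following that pattern, unless the types are equal and the length is two. There are no other routes, and each pair has at most one route up to reversal.
\item[(d)] Let $R$ be a witness route. Call a walk $Q\ne R$ a rival of $R$ if it has the same start and end and is no longer than $R$. A rival contains neither all edges of a route nor all edges of $R$ after the first.
\end{enumerate}
\end{lemma}

\begin{proof}
Independently for each pair of distinct types, insert at most one edge, choosing each kind that fits with probability $\theta$. Take the constant $\theta>0$ so small that all expected degrees are at most $M/20$. Also orient each pair, adjacent or not, by an independent fair coin. With probability $1-o(1)$, all degrees are at most $M/10$, each type points to at least $M/3$ types of each class, and (a) holds.

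With probability $1-o(1)$, we also have the following. For any two distinct types and any fitting segment of a specified pattern with at least two steps, some path joining them follows the segment and avoids any prescribed third type. Indeed, there are $\Omega(M)$ internally disjoint candidates, each present with constant probability. The same argument gives cycles of length at least three through a given type.

For each type $v$, we assign distinct targets $w$ to its edges $vv'$, one at a time. A target must lie in the last class of the witness pattern, be pointed to by $v$, and not be adjacent to $v$. At least $M/3-2M/10>M/8$ candidates are always left. Treat first the edges whose witness pattern has length two, conditioning on the orientation and on the edges at $v$. The pairs $v'w$ have not been examined before for this $v$. Hence the probability that no candidate has the required edge to $v'$ is at most $(1-\theta)^{M/8}$, and a union bound covers all such steps. For longer patterns any candidate will do, by the previous paragraph. The orientation prevents a pair from being used twice. This gives (b), and we choose the remaining routes as in (c).

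For (d), let $R$ run from $v$ to $w$, and suppose that a rival $Q$ contains all edges of a route $R'$. The types of odd degree in the edge multiset of $Q$ are $v$ and $w$. If $Q$ and $R'$ have equal length, then $R'$ is a path between $v$ and $w$, and (c) gives $Q=R$. Otherwise, by (S1), $R'$ has length $D$, $R$ has length $D+1$, and $Q$ consists of $R'$ and one further traversal of an edge $e$. If $R'$ is a cycle, parity gives $e=vw$, contrary to (b). If $R'$ is a path, it joins one of $v,w$ to a neighbor of the other, contrary to (S3). Finally, suppose that $Q$ contains all edges of $R$ after the first. By parity its one remaining edge is the first edge of $R$, and again $Q=R$.
\end{proof}

Apply Lemma~\ref{lem:lift} to such a blueprint, with all rivals in $\mathcal Q$. From now on, implied constants may depend on the blueprint and on $b$, but not on $q$. We obtain two facts.
\begin{enumerate}
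\item[(F1)] Two nodes whose classes have a default pattern of length $\ell$ are within distance $\ell$, except possibly when $\ell=2$ and they have the same type.
\item[(F2)] If the step from $x$ to its neighbor $y$ has a witness pattern of yield $h$, then the link $xy$ is worth $\Omega(q^h)$ to $x$.
\end{enumerate}
The first follows from (S2) and Lemma~\ref{lem:lift}(b). For the second, let $R$ be the witness route, $\ell$ its length, and $S$ its part after the first edge. The set $S(y)$ has $q^h$ nodes, and lifts of rivals from $x$ reach at most a fraction $m/\pi$ of them. For each remaining node, the only walk from $x$ of length at most $\ell$ is the lift of $R$ through $y$. Removing $xy$ therefore costs $x$ at least $b(\ell)-b(\ell+1)$ for each such node.

It remains to choose a scheme under which no link is added. A new link $xy$ brings $x$ closer to $z$ only if
\begin{equation}\label{eq:closer}
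d_{yz}\le d_{xz}-2 .
\end{equation}

\begin{lemma}\label{lem:net}
Let $D\ge2$, $k$ and $\rho$ be integers with $20\le\rho\le k-20$, and put
\[
L=(D-1)k+\rho+1,\qquad a=(D-2)k+\rho .
\]
Let $m_C\ge1$ and $m_P\ge0$ be integers. For every large $M$ there is an $m$ such that, for all large primes $\pi$ and $q=\pi^m$, there is a network with the following properties. Its nodes form sets $C$, $P$, $W$ and $O(q^{L-1})$ auxiliary nodes, where $|C|=m_CMq^L$, $|P|=m_PMq^L$, $|W|\le Mq^L$, and $W$ is empty if $m_P=0$.
\begin{enumerate}
\item[(a)] All pairs in $C\cup P$ are within distance $D+1$. All but a fraction at most $1/M$ of the pairs in $C$ are within distance $D$.
\item[(b)] Every link is worth $\Omega(q^a)$ to an auxiliary end, $\Omega(q^{(D-1)k-1})$ to an end in $C$, and $\Omega(q^{L-5})$ to an end in $P\cup W$.
\item[(c)] Every missing link has an end that it would bring closer to only $O(q^{a-2})$ nodes, or an end in $P\cup W$ that it would bring closer to only $O(q^{(D-1)k+7})$ nodes. If $D=2$ and $m_P=0$, it has an end that it would bring closer to the other end only.
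\end{enumerate}
\end{lemma}

\begin{proof}
We use the same letter for a class and for its set of nodes. All classes other than $C$ and $P$ have $m_K=1$. Put $\lambda=\rho-2$, and write $k^{[j]}$ for $j$ entries equal to $k$. All fan-outs below are at most $k$.

\medskip\noindent\textit{Step 1: the core.}
There is a class $C$ of dimension $L$, and an \textit{ordinary} class $O_t$ of dimension $t$ for each $a+2\le t\le L-1$. Call a kind \textit{regular} if both fan-outs lie in $[1,k]$ and its key length lies in $[D-1,(D-1)k]$. We allow all regular kinds between ordinary classes, and the regular kinds between $C$ and an ordinary class whose fan-out from $C$ is at most $\rho+1$.

We describe a full pattern by its vectors $f$ and $r$, with entries in $\{1,\dots,k\}$. Equation (\ref{eq:dim}) gives its dimensions, and shows that its kinds are regular when its length is $D$. Classes that we do not name are ordinary. The default patterns are as follows.
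\begin{enumerate}
\item[(P1)] From $O_t$ to $O_{t'}$ with $t\le t'$: any $r\le f$ of length $D$ with sums $t$ and $t'$. The dimensions are nondecreasing.
\item[(P2)] From $C$ to $O_t$: $r=(\rho+1,k^{[D-1]})$ and any $f\le(\rho,k^{[D-1]})$ with sum $t$. After the first step the dimensions lie in $[t,L-1]$.
\item[(P3)] From $C$ to $C$: $f=(\rho+1,k^{[D-1]})$ and $r=(k^{[D-1]},\rho+1)$. The inner dimensions equal $a+\rho+2$.
\end{enumerate}
Now take a regular step with fan-out $f_1$, reverse fan-out $r_1$ and key length $\sigma$. Its witness pattern has length $D$ and is chosen as follows.
\begin{enumerate}
\item[(P4)] For a step into an ordinary class, choose $r_i\le f_i$ for $2\le i\le D$ with
\[
\textstyle\sum_{i\ge2}r_i=\sigma,\qquad \sum_{i\ge2}f_i=\min\{L-1-f_1,\,(D-1)k\}.
\]
This is possible because $\sigma+f_1\le L-1$ and the kind is regular. After the first step the dimensions are nondecreasing and at most $L-1$. The yield is at least $a$, and at least $(D-1)k-1$ if the step starts in $C$.
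\item[(P5)] For a step into $C$, take $f=(f_1,\rho,k^{[D-2]})$ and $r=(r_1,\sigma-(D-2)k,k^{[D-2]})$. Since $\sigma=L-f_1$, both $f_1$ and $r_2$ lie in $[\rho+1,k]$. The later dimensions equal $a+f_1$, and the yield is $a$.
\end{enumerate}
If $m_P=0$, this is the whole scheme, and the further classes below are omitted.

\medskip\noindent\textit{Step 2: the case $D\ge3$.}
Here $W$ is empty. Add a class $P$ of dimension $L$ and a class $X$ of dimension $a+4=(D-2)k+\lambda+6$. The only kind at $P$ joins it to $X$ with key length $L-k$, so the fan-out is $3$ from $P$ and $k$ from $X$. We also allow the regular kinds between $X$ and an ordinary class, or between $X$ and $X$, in which every step into $X$ has fan-out in $[6,\lambda]$. There are three new sorts of default pattern.
\begin{enumerate}
\item[(P6)] From $X$ to $O_t$, or to $C$ with $t=L$: $r=(\lambda,k^{[D-2]},6)$ and any $f$ with sum $t$ and $f_D=\max\{1,t-(D-1)k\}$. The inner dimensions are nonincreasing, at most $(D-1)k+6$, and at least $t-f_D+6\ge a+2$.
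\item[(P7)] From $P$ to $P$: the classes are $P,X$, then $D-2$ ordinary classes, then $X,P$. We take $f=(3,k^{[D-2]},\lambda,k)$ and $r=(k,\lambda,k^{[D-2]},3)$.
\item[(P8)] From $X$ to $P$: the classes are $X,P,X$, then $D-3$ ordinary classes, then $X,P$. We take $f=(k,3,k^{[D-3]},\lambda,k)$ and $r=(3,k,\lambda,k^{[D-3]},3)$.
\end{enumerate}
In (P7) and (P8), the length is $D+1$ and the fan-outs sum to $L$. Their ordinary classes have dimension $(D-1)k+6$, and their edges away from $P$ have key length $(D-2)k+6$, so all their kinds are allowed. They also serve as the witness patterns of their first steps, with yields $L-3$ and $a+1$. A step from $X$ into an ordinary class uses (P4). A regular step into $X$ uses the vectors of (P5), where now $r_2=\lambda+6-f_1\in[6,\lambda]$.

Conditions (S1) and (S2) are immediate. For (S3), no pattern of length $D$ ends in $P$ or joins $X$ to $X$, and only $X$ shares a kind with $P$. Now (F2) gives (b). By (F1), every node outside $P$ is within distance $D$ of every ordinary node and every node of $C$. Each node of $P$ has a neighbor in $X$, and each node of $X$ has an ordinary neighbor. Together with (P7) and (P8), this shows that the diameter is at most $D+1$, which gives (a).

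For (c), note that a walk of length $D-1\ge2$ that ends in $X\cup P$, or starts in $P$, contains a step into $X$. Such a step has fan-out at most $\lambda$. From any node, these walks therefore reach $O(q^{(D-2)k+\lambda})=O(q^{a-2})$ nodes, and all shorter walks reach $O(q^{(D-2)k})$ nodes. If $x\notin P$, then (\ref{eq:closer}) forces either $d_{yz}\le D-2$, or $d_{yz}=D-1$ and $z\in X\cup P$. If $x,y\in P$, it forces $d_{yz}\le D-1$. In both cases there are $O(q^{a-2})$ such nodes $z$.

\medskip\noindent\textit{Step 3: the scheme for $D=2$.}
Now $a=\rho$ and $L=k+\rho+1$. Add classes $P$ and $W$ of dimension $L$, and classes $X,T,Z$ of dimensions $k+6$, $k+7$, $L-1$. Allow all regular kinds between one of $X,T,Z$ and an ordinary class, and five more kinds:
\[
\begin{array}{l|ccccc}
\text{classes}&P,X&P,T&W,T&X,X&C,X\\\hline
\text{key length}&k+3&k+3&k+5&6&k-4\\
\text{fan-out from the first}&3&4&2&k&10\\
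\text{fan-out from the second}&\lambda&\lambda&\lambda-2&k&\rho+5
\end{array}
\]
The last two are regular. The dimensions of $X,T,Z$ lie in the ordinary range. So (P1) and (P2), with an ordinary middle class, give default patterns from each of them to every ordinary class and to $C$, and from $X$ to $X$. We add no other default patterns of length two. All regular steps use (P4) or (P5), with an ordinary last class. The remaining patterns are:
\[
\begin{array}{l|l|l}
\text{classes}&\text{fan-outs}&\text{role}\\\hline
P,X,X,P&3,\ k,\ \lambda&\text{default and witness}\\
P,T,O_{k+3},Z&4,\ k-4,\ \rho&\text{default and witness}\\
W,T,O_{k+5},Z&2,\ k-2,\ \rho&\text{default and witness}\\
X,P,T,W&\lambda,\ 4,\ \lambda-2&\text{witness}\\
T,P,T,W&\lambda,\ 4,\ \lambda-2&\text{witness}\\
T,W,T,P&\lambda-2,\ 2,\ \lambda&\text{witness}\\
P,T,O_{k+7},T,W&4,\ 7,\ k-6,\ \lambda-2&\text{default}\\
W,T,O_{k+7},T,W&2,\ 7,\ k-4,\ \lambda-2&\text{default}
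\end{array}
\]
The default patterns are full, and their edges at ordinary classes are regular. The first three rows have yield at least $L-5$. The next three are feasible and have yield $a$, and their end classes have no default pattern. Thus (S1) and (S2) hold. For (S3), no pattern of length two ends in $P$ or $W$, and none has both ends among $X,T,Z$ except the one from $X$ to $X$. Only $X$ and $T$ share a kind with $P$, and only $T$ shares one with $W$. This rules out each of the six witness rows.

\medskip\noindent\textit{Step 4: links inside a type, for $D=2$.}
Fact (F1) does not put nodes of the same type within distance two, so we add further links. For each type $v$ that is ordinary or of class $X$, choose an edge $vw$ with $w$ of class $C$. Its key length $\sigma$ is to be $\min\{k,s_v-1\}$ in the ordinary case and $k-4$ for $X$. These kinds are allowed, and $2\sigma>s_v$. Before applying Lemma~\ref{lem:lift}, discard the route between $v$ and $w$. It is not a witness route, since $v$ and $w$ are adjacent. Then add to $\mathcal Q$ all walks of length two from $v$ to $w$. None of these contains a route or the edge $vw$.

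The edge $vw$ splits $V_v$ into $q^\sigma$ blocks. Between every two blocks, put an independent uniformly random perfect matching, as in a random covering of a complete graph \citep{amit2002}. We call these links \textit{internal}. Two nodes in different blocks lack a common neighbor with probability at most $(1-q^{\sigma-s_v})^{q^\sigma-2}\le e^{2-q}$. We may thus fix matchings for which this never happens. Nodes in the same block have a common neighbor in $V_w$. Hence each node of $V_v$ is within distance two of all of $V_v\cup V_w$, which also makes up for the discarded route. All degrees remain $O(q^k)$.

We now check (b). For an internal link $xy$, consider the $q^{L-\sigma}\ge q^a$ neighbors of $y$ in $V_w$. They are not adjacent to $x$, the only neighbor of $x$ in the block of $y$ is $y$, and $V_w$ has no internal links. Any other walk of length two from $x$ to one of them is thus a lift of a walk in $\mathcal Q$. The step from $v$ to $w$ ends a reversed witness route, so Lemma~\ref{lem:lift}(c) applies to it. Hence $xy$ is worth $\Omega(q^a)$ to $x$.

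For the other links, we must check that walks using internal links do not spoil (F2). The ends of a witness route are distinct and nonadjacent types. Such a walk can therefore compete only with a witness route of length three, whose ends are also joined by a two-step path containing an ordinary type or a type of class $X$. In the table of patterns this happens only in the first row, with a path $P,X,P$. These walks reach $O(q^{3+(k-4)+\lambda})=O(q^{L-4})$ nodes, whereas the yield is $L-3$. So (F2) still holds, and (b) follows.

\medskip\noindent\textit{Step 5: missing links, for $D=2$.}
Let $O$ be the set of ordinary nodes. Default patterns and internal links, extended by single links, give these upper bounds on distances:
\[
\begin{array}{c|ccccccc}
 &O&C&X&T&Z&P&W\\\hline
O&2&2&2&2&2&3&3\\
C&2&2^*&2&2&2&3&3\\
X&2&2&2&3&3&3&4\\
T&2&2&3&3&3&4&4\\
Z&2&2&3&3&3&3&3\\
P&3&3&3&4&3&3&4\\
W&3&3&4&4&3&4&4
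\end{array}
\]
The starred entry becomes $3$ for nodes of the same type. This gives (a). For (c), we count the nodes $z\ne y$ that satisfy (\ref{eq:closer}). Every node has $O(q^\lambda)$ neighbors in $P\cup W$, and $\lambda=a-2$.
\begin{enumerate}
\item[(i)] $x\in O$. Then $z$ is a neighbor of $y$ in $P\cup W$, so the count is $O(q^\lambda)$.
\item[(ii)] $x\in C$ and $y\notin O\cup X$. The same holds, since $y$ has no neighbor in $C$.
\item[(iii)] $x\in X$ and $y\notin O\cup P$. Then $z$ is a neighbor of $y$ in $T\cup Z\cup P\cup W$, or a node of $W$ at distance two from $y$. Now $y$ has no neighbor in $Z$. It has neighbors in $T$ only if $y\in W$, and then it has $O(q^2)$ of them, each with $O(q^{\lambda-2})$ neighbors in $W$. The count is $O(q^\lambda)$.
\item[(iv)] $x,y\in T\cup Z$. Then $y$ has no neighbor in $X\cup T\cup Z$, and so no node of $P\cup W$ is at distance two from $y$. The count is $O(q^\lambda)$.
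\item[(v)] $x\in P$ and $y\notin O\cup C$, or $x\in W$ and $y\in T\cup Z\cup W$. The neighbors of $y$ and the nodes of $X\cup T$ number $O(q^{k+7})$. Any other $z$ lies in $P\cup W$, with $d_{yz}=2$ and $d_{xz}=4$. If $y\notin X$, there are $O(q^{\lambda+4})$ such nodes. If $y\in X$, then $x\in P$ and $z\in W$, which is impossible because $y$ has no neighbor in $T$. The count is $O(q^{k+7})$.
\end{enumerate}
Up to exchanging $x$ and $y$, these cases cover all pairs. If $m_P=0$, only (i) and (ii) occur, and the count is zero.
\end{proof}

Proposition~\ref{prop:main} places the agents in this network according to their costs.

\begin{proposition}\label{prop:main}
In the connection model with separable costs satisfying (A1)--(A3), and with $D$ and $p$ as in (\ref{eq:par}),
\[
\lim_{n\to\infty}\frac{U^{PS}}{U^*}=\lim_{n\to\infty}\frac{U^{IR}}{U^*}
=\frac{p^2\,b(D)+(1-p^2)\,b(D+1)}{b(2)} .
\]
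\end{proposition}

\begin{proof}
By Lemma~\ref{lem:upper}, it suffices to show that $\liminf U^{PS}/n^2\ge\beta$. Fix $\varepsilon>0$. Choose positive integers $m_0$ and $m_C$ and, if $p<1$, a positive integer $m_P$, such that
\[
p-\varepsilon<\frac{m_C}{m_0}<p,\qquad
1-p-\varepsilon<\frac{m_P}{m_0}<\frac{m_P+1}{m_0}<1-p .
\]
If $p=1$, put $m_P=0$ and drop the second condition. For a large integer $L$, put
\[
a=\max\{20,\lfloor\alpha L\rfloor+1\},\qquad k=L-1-a,\qquad \rho=L-1-(D-1)k .
\]
As $L\to\infty$, we have $k/L\to1-\alpha$ and $\rho/L\to1-\tau<1-\alpha$. The last limit is positive if $\alpha>0$, and $\rho=20$ if $\alpha=0$. So these numbers satisfy the conditions of Lemma~\ref{lem:net} for large $L$. The intervals
\[
J_C=\Big(-\infty,\frac{(D-1)k-2}{L}\Big),\qquad
J_P=\Big(\frac{(D-1)k+8}{L},\frac{L-6}{L}\Big)
\]
have $\mu$-measures tending to $p$ and $1-p$. Fix $L$ so large that also $\mu(J_C)>m_C/m_0$, that $\mu(J_P)>(m_P+1)/m_0$ if $p<1$, and that $\alpha L\ge20$ if $\alpha>0$.

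Apply Lemma~\ref{lem:net} with a fixed $M\ge1/\varepsilon$. Given $n$, take the largest prime $\pi$ with $m_0Mq^L\le n$. Ratios of consecutive primes tend to one, so $m_0Mq^L=(1-o(1))n$. Put the cheapest agents at the $o(n)$ auxiliary nodes. By (A2), for large $n$ we can then fill $C$ with agents whose exponents lie in $J_C$, and $P\cup W$ with agents whose exponents lie in $J_P$. All other agents stay isolated.

The auxiliary agents have exponents $\alpha+o(1)$, and $\alpha L<a$, so their costs are $o(q^a)$. Costs are $O(q^{(D-1)k-2})$ in $C$ and $O(q^{L-6})$ in $P\cup W$. By Lemma~\ref{lem:net}(b), the ratio of cost to worth tends to zero, uniformly over both ends of all links. Thus nobody wants to remove a link. Since the worths of an agent's links sum to at most $b(1)n$, it also follows that total spending on links is $o(n^2)$.

A link to an isolated agent gives its other end a benefit of $b(1)<c_1$, and is refused. Consider any other missing link. If $\alpha>0$, then $a-2\le\alpha L-1$, so $q^{a-2}=o(c_1)$, while costs in $P\cup W$ are $\Omega(q^{(D-1)k+8})$. Getting closer to a node gains at most $b(1)$, so by Lemma~\ref{lem:net}(c) one end strictly loses from the link. If $\alpha=0$, then $D=2$ and $m_P=0$, and one end gains at most $b(1)<c_1$. The network is therefore pairwise stable for large $n$.

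By Lemma~\ref{lem:net}(a), its total utility is at least $(\beta-O(\varepsilon)-o(1))n^2$, where the constant in $O(\varepsilon)$ depends only on $b(1)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Characteristics of the Best Stable Networks}

Throughout this subsection we assume (A1)--(A3).

\subsubsection{Core-periphery structure}

Take any sequence of pairwise stable networks with total utility $U^{PS}-o(n^2)$. By Lemma~\ref{lem:upper}, all but $o(n^2)$ pairs contribute at most $b(D_{ij})$. Such a pair falls short of this by at least a positive constant unless $d_{ij}=D_{ij}$. Proposition~\ref{prop:main} therefore implies that $d_{ij}=D_{ij}$ for all but $o(n^2)$ pairs. Almost all pairs of core agents are at distance exactly $D$, and almost all other pairs are at distance exactly $D+1$. Up to $o(n)$ agents, the core consists of those with
\[
c_i<(n/c_1)^{D-1}.
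\]
The cheapest agents thus fix the distance within the core. The rest of the cost distribution matters only through the size of the core, and the periphery is just one step further away.

\subsubsection{Stability and efficiency}

The limit in Proposition~\ref{prop:main} equals one exactly when $D=2$ and $p=1$. Hence asymptotically efficient stable networks exist if and only if
\[
\alpha<\tfrac12\qquad\text{and}\qquad\mu([0,1-\alpha))=1 .
\]
Informally, $c_1c_i$ must be polynomially smaller than $n$ for almost every agent. This includes all bounded costs above $b(1)$, although no star is stable at such costs.

With equal costs $n^\alpha$ and $b(d)=\delta^d$, the limit is $1$ for $\alpha<\frac12$, $\delta$ for $\frac12<\alpha<\frac23$, $\delta^2$ for $\frac23<\alpha<\frac34$, and so on. A small share of cheaper agents can change it greatly. If all costs are $n^{0.85}$, the limit is $\delta^5$. If one percent of the agents pay $n^{0.2}$ instead, it is $\delta+10^{-4}(1-\delta)$. If they pay $n^{0.1}$, it is $1$.

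\section{Conclusion}

For separable costs satisfying (A1)--(A3), we found the limiting share of efficient welfare that a pairwise stable network can achieve. It equals the share that can be achieved when agents need only be willing to participate. To first order, the conflict between stability and efficiency in this setting therefore comes from the limit that each agent's cost puts on her degree.

The result is asymptotic, and the construction needs a very large population. It shows that good stable networks exist, and does not say that a formation process will find them, since the empty network is also stable. We have not treated the boundary cases in (A3), or populations in which a vanishing share of agents has exponents bounded away from $\alpha$ from below. In the latter case there may be too few cheap agents to fill the auxiliary nodes, and we do not know whether stability then costs more than participation.

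\begin{thebibliography}{99}\small

\bibitem[Amit and Linial(2002)]{amit2002}
Amit, A. and Linial, N. (2002). Random graph coverings I: General theory and graph connectivity. \textit{Combinatorica}, 22:1--18.

\bibitem[Baumann and Stiller(2008)]{baumann2008}
Baumann, N. and Stiller, S. (2008). The price of anarchy of a network creation game with exponential payoff. In \textit{Algorithmic Game Theory (SAGT 2008)}. Springer.

\bibitem[Calv\'o-Armengol and \.Ilk{\i}l{\i}\c{c}(2009)]{calvo2009}
Calv\'o-Armengol, A. and \.Ilk{\i}l{\i}\c{c}, R. (2009). Pairwise-stability and Nash equilibria in network formation. \textit{International Journal of Game Theory}, 38:51--79.

\bibitem[Corbo and Parkes(2005)]{corbo2005}
Corbo, J. and Parkes, D. (2005). The price of selfish behavior in bilateral network formation. In \textit{Proceedings of PODC 2005}. ACM.

\bibitem[de Bruijn(1946)]{debruijn1946}
de Bruijn, N.~G. (1946). A combinatorial problem. \textit{Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen}, 49:758--764.

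\bibitem[Friedrich et~al.(2023)]{friedrich2023}
Friedrich, T., Gawendowicz, H., Lenzner, P., and Zahn, A. (2023). The impact of cooperation in bilateral network creation. In \textit{Proceedings of PODC 2023}. arXiv:2207.03798.

\bibitem[Galeotti et~al.(2006)]{galeotti2006}
Galeotti, A., Goyal, S., and Kamphorst, J. (2006). Network formation with heterogeneous players. \textit{Games and Economic Behavior}, 54:353--372.

\bibitem[Heydari et~al.(2015)]{heydari2015}
Heydari, B., Mosleh, M., and Dalili, K. (2015). Efficient network structures with separable heterogeneous connection costs. \textit{Economics Letters}, 134:82--85.

\bibitem[Jackson(2008)]{jackson2008}
Jackson, M.~O. (2008). \textit{Social and Economic Networks}. Princeton University Press.

\bibitem[Jackson and Rogers(2005)]{jr2005}
Jackson, M.~O. and Rogers, B.~W. (2005). The economics of small worlds. \textit{Journal of the European Economic Association}, 3:617--627.

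\bibitem[Jackson and Wolinsky(1996)]{jw1996}
Jackson, M.~O. and Wolinsky, A. (1996). A strategic model of social and economic networks. \textit{Journal of Economic Theory}, 71:44--74.

\bibitem[Koetter and M\'edard(2003)]{koetter2003}
Koetter, R. and M\'edard, M. (2003). An algebraic approach to network coding. \textit{IEEE/ACM Transactions on Networking}, 11:782--795.

\bibitem[Olaizola and Valenciano(2021)]{olaizola2021}
Olaizola, N. and Valenciano, F. (2021). Efficiency and stability in the connections model with heterogeneous nodes. \textit{Journal of Economic Behavior and Organization}, 189.

\bibitem[Song and van der Schaar(2015)]{song2015}
Song, Y. and van der Schaar, M. (2015). Dynamic network formation with foresighted agents. arXiv:1509.00126.

\end{thebibliography}
\end{document}
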